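\documentclass[12pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\vp}{\varphi}
\newcommand{\s}{\sigma}
\newcommand{\ts}{\widetilde\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\bO}{\overline\Omega}
\newcommand{\dn}{\partial_{\bf n}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\sc #1:}\ }

\begin{document}

\title{\bf One control for all patients: approximate ensemble tracking in a diffuse interface model of tumor growth with degenerate proliferation}
\author{Claude}
\date{Autonomous unpublished manuscript}
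\maketitle

\noindent{\bf Abstract.}
We consider a three-dimensional Cahn--Hilliard model of tumor growth with a distributed source in the nutrient equation. The proliferation function is nonnegative and of class $C^{1,1}$, vanishes in the healthy phase, and is positive between the two phases. Take any compact family of patients who differ in the initial tumor fraction (strictly between the pure phases), in the initial nutrient, and in the potential, which may be logarithmic. Give each patient a target evolution and a final target with values in $[-1,1]$, depending continuously on the patient. We prove that a single open-loop control brings every patient arbitrarily close to his or her own targets, in $L^q$ of space-time for each $q<\infty$ and uniformly at the final time. All tumor fractions remain separated from the pure phases. For even proliferation functions of power type, the proliferation rates may differ as well. The size and sign of the control are not restricted. The result is false for constant proliferation, and it is false for $q=\infty$ if proliferation vanishes in both phases.

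\medskip
\noindent{\bf AMS (MOS) subject classification:} 35K55, 93B05, 93C20, 92C50.

\section{Introduction}

Throughout, $\Omega\subset\RR^3$ is a bounded domain of class $C^\infty$ with outer normal ${\bf n}$, $T>0$ is arbitrary, $Q:=\Omega\times(0,T)$ and $\Sigma:=\partial\Omega\times(0,T)$. A \emph{patient} is a quadruple $z=(\vp_0,\s_0,p,F)$ of data for the system below. We study the following ensemble control problem.

\medskip
\noindent{\bf (EP)} Given a set $\cK$ of patients, targets $\vp_Q^z,\vp_\Omega^z$ and $\eps>0$, find one control $u$, independent of $z$, such that
\begin{equation}\label{goal}
\|\vp^z-\vp_Q^z\|_{L^q(Q)}+\|\vp^z(T)-\vp_\Omega^z\|_{L^\infty(\Omega)}\le\eps\quad\text{for all }z\in\cK,
\end{equation}
where $\vp=\vp^z$ is determined by the state system
\begin{align}
&\vp_t-\Delta\mu=pP(\vp)(\s-\mu),\qquad \mu=-\Delta\vp+F'(\vp)&&\text{in }Q,\label{ss1}\\
&\s_t-\Delta\s=-pP(\vp)(\s-\mu)+u&&\text{in }Q,\label{ss2}\\
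&\dn\vp=\dn\mu=\dn\s=0&&\text{on }\Sigma,\\
&\vp(0)=\vp_0,\quad\s(0)=\s_0&&\text{in }\Omega.\label{ss4}
\end{align}

This is the model of Hawkins-Daarud, van der Zee and Oden \cite{HZO}, in the form analyzed in \cite{FGR}. The tumor fraction $\vp$ equals $-1$ in healthy tissue and $1$ in the tumor, $\mu$ is the chemical potential, and $\s$ is the nutrient. Moreover, $F$ is the potential, $P$ the proliferation function, and $p>0$ the proliferation rate. The source $u$ models a therapy.

Colli, Gilardi, Rocca and Sprekels \cite{CGRS} introduced this control in order to realize a desired evolution and a desired final state of the tumor. For one patient, they proved existence and first-order conditions for the minimization of
\begin{equation}\label{cost}
\mathcal J^z(u)=\frac{\beta_Q}2\|\vp^z-\vp_Q^z\|_{L^2(Q)}^2+\frac{\beta_\Omega}2\|\vp^z(T)-\vp_\Omega^z\|_{L^2(\Omega)}^2+\frac{\beta_u}2\|u\|^2_{L^2(Q)}
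\end{equation}
under box constraints. They also noted that uniform closeness to the targets would be preferable. Their optimal control depends on the data $z$, which are never known exactly. Problem {\bf (EP)} asks what can be achieved by a therapy that is fixed in advance, without any measurement.

The answer is that, up to an arbitrarily small error, every assignment of outcomes can be achieved. Suppose that $P\ge0$ is of class $C^{1,1}$, as in \cite{CGRS}, that $P(-1)=0$, and that $P>0$ in $(-1,1)$. Let $\cK$ be compact, with $|\vp_0|<1$ in $\bO$ for each patient, and let the targets take values in $[-1,1]$ and depend continuously on $z$. We prove that {\bf (EP)} is solvable for all $T$, $\eps$ and $q<\infty$, with $|\vp^z|<1$ throughout the treatment (Theorem~\ref{main}). Thus the solution operators of the system approximate every continuous map from patients to tumor histories with values in $[-1,1]$. Nothing is assumed about the behavior of $F$ near $\pm1$. The rate $p$ may vary over $\cK$ if $P$ is even and of power type, for instance $P(s)=(1-s^2)^2$.

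The controls act on all of $\Omega$. They are large, oscillate rapidly and change sign, and we do not keep $\s$ in a physical range. The theorem therefore describes what the model permits, and it is not a clinical protocol.

The optimal control theory begun in \cite{CGRS} has been extended to free treatment times \cite{CRW}, to singular potentials and sparse controls in relaxed models \cite{CSS,ST}, and to hyperbolic relaxation \cite{CRS}. Feedback laws were studied in \cite{CGMR}. Small-time global controllability has recently been proved for the Cahn--Hilliard equation on the torus with additive controls \cite{HMT}, and for parabolic equations with bilinear controls \cite{DPU,MM}. In these works the control depends on the initial state or on the current state.

Steering a family of systems by one control is the subject of ensemble control. See \cite{LK,ABS} for parameter-dependent ordinary differential equations and \cite{DL} for linear parabolic equations. The closest predecessor of our statement is due to Agrachev and Sarychev \cite{AS}, who approximate mappings by flows of finite-dimensional control systems. Maps between function spaces are approximated in \cite{CC,LLS,CHT} by neural architectures designed for that purpose. Here the equation is prescribed, and only one scalar source is free. We know of no earlier result of this type for a phase field system.

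The difficulty is that $u$ cancels from the equations for the difference of two patients. It acts on this difference only through the nonlinearities, and for constant $P$ it cannot separate nearby patients (Theorem~\ref{limits}). Our proof exploits the zero of $P$, in four stages.
\begin{enumerate}
\item[(i)] A short nutrient pulse moves $\vp$ along the flow of the vector field $P$.
\item[(ii)] A rapidly oscillating pulse, followed by a pause, produces the drift $PP'$. Since $P(-1)=P'(-1)=0$, such drifts combine to amplify differences.
\item[(iii)] The biharmonic heat flow does not preserve positivity. This yields averages with negative weights, and then every pointwise transformation of $\vp$.
\item[(iv)] Values of $\vp$ on small balls can then be copied, carried through $\Omega$ and added. In this way the system samples the patient's data and evaluates a prescribed function of the samples.
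\end{enumerate}
The use of large controls on short intervals follows \cite{AS05}, and (ii) is a spatial version of Kapitza's averaging effect. The duality argument in (iii) follows the pattern of \cite{Cyb}. The approximation of operators through point samples in (iv) goes back to \cite{CC}.

\paragraph{Plan of the paper.} Section 2 contains the hypotheses and short-time estimates for the state system. Pointwise transformations of $\vp$ are constructed in Section 3, and nonlocal ones in Section 4. In Section 5 we solve {\bf (EP)} and prove the negative results.

We write $I:=(-1,1)$, $H:=L^2(\Omega)$, $V:=H^1(\Omega)$ and $W:=\{v\in H^2(\Omega):\dn v=0\}$. The norms of $H$ and $C(\bO)$ are $\|\cdot\|$ and $\|\cdot\|_\infty$. We put $A:=-\Delta$ with domain $W$, and $E_t:=e^{-tA^2}$. The kernel $K_t$ of $E_t$ is smooth and symmetric, has integral one, and satisfies the classical bounds \cite{EI}
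\begin{equation}\label{ker}
|D_x^kK_t(x,y)|\le Ct^{-(3+k)/4}\exp\bigl(-c|x-y|^{4/3}t^{-1/3}\bigr),\qquad k=0,1,2,\quad 0<t\le1 .
\end{equation}
Hence $E_t$, like $e^{-tA}$, is strongly continuous on $C(\bO)$. Moreover, for $0<t\le1$ and some $C_0\ge1$,
\begin{equation}\label{semi}
\int_\Omega|K_t(x,y)|\,dy\le C_0,\quad \|AE_tv\|_\infty\le Ct^{-1/2}\|v\|_\infty,\quad \|E_tv\|_\infty\le Ct^{-3/8}\|v\| .
\end{equation}
By \eqref{ker}, the integral of $|K_{t/2}(x,\cdot)|$ over a ball of radius $Ct^{1/4}$ is at least $1/2$. The Cauchy--Schwarz inequality gives $K_t(x,x)=\|K_{t/2}(x,\cdot)\|^2\ge ct^{-3/4}$. Using \eqref{ker} with $k=1$, we find $\Lambda>0$ such that
\begin{equation}\label{low}
K_t(x,x')\ge c\,r^{-3}\quad\text{if } t=(\Lambda r)^4\le 1\text{ and }x,x'\in \overline B(y,2r)\subset\Omega .
\end{equation}

\section{General assumptions and preliminary results on the state system}

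We give $C^4(I)$ the topology of $C^4$ convergence on compact subintervals. A \emph{cohort} is a compact subset of $W\times V\times J\times C^4(I)$, with $J$ as below, whose elements satisfy $\|\vp_0\|_\infty<1$ and $F(0)=F'(0)=0$. The following hypotheses are in force unless we say otherwise.

\medskip
\noindent{\bf (H1)} $P\in C^{1,1}_{\rm loc}(\RR)$ is nonnegative, $P(-1)=0$, and $P>0$ in $I$.

\smallskip
\noindent{\bf (H2)} $J\subset(0,\infty)$ is a compact interval. Either $J=\{1\}$, or $P(s)=(1-s^2)^\gamma P_0(s)$ in $I$, where $\gamma\ge2$ and $P_0\in C^2([-1,1])$ is even and positive.

\smallskip
\noindent{\bf (H3)} $\cK$ is a cohort.

\begin{remark}
The normalization of $F$ is harmless, since adding the same constant to $F'$ and $\s$ does not change $\vp$. An example of a cohort consists of all $\vp_0\in W$ and $\s_0$ with $\|\vp_0\|_{H^3}+\|\s_0\|_{H^2}\le M$ and $|\vp_0|\le1-1/M$, all $p\in J$, and all logarithmic potentials with coefficients in a compact set. Hypothesis {\bf (H1)} implies $P'(-1)=0$. Like the hypotheses of \cite{CGRS}, it excludes functions with a corner, such as $(1-s^2)^+$.
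\end{remark}

A \emph{solution} on $[0,\tau]$ is a strong solution of \eqref{ss1}--\eqref{ss4} with $\max|\vp|<1$ and
\[
(\vp,\s)\in H^1(0,\tau;H\times H)\cap C([0,\tau];W\times V)\cap L^2(0,\tau;D(A^2)\times W).
\]
A control $u\in L^2(0,\tau;H)$ is \emph{admissible} for $\cK$ if every patient has a solution on $[0,\tau]$.

\begin{proposition}\label{wp}
{\rm (i)} For each $z$ and $u$ there is a unique maximal solution, and it depends continuously on $(z,u)$. It can be continued as long as $\|\vp(t)\|_\infty$ stays bounded away from $1$.

{\rm (ii)} If $u$ is admissible on $[0,\tau]$, then $z\mapsto(\vp^z(\tau),\s^z(\tau),p,F)$ is a homeomorphism of $\cK$ onto a cohort.

{\rm (iii)} If moreover $u=0$ and $\tau>0$, the new cohort is \emph{regular}, in the sense that its nutrient component is continuous in $(z,x)$ up to $\partial\Omega$.
\end{proposition}

\begin{proof}
Let $U=(\vp,\s)$ and $\mathbb A={\rm diag}(A^2,A)$, a nonnegative selfadjoint operator with form domain $W\times V$. With $R=pP(\vp)(\s-\mu)$, the system reads
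\[
U'+\mathbb AU=\bigl(F''(\vp)\Delta\vp+F'''(\vp)|\nabla\vp|^2+R,\ u-R\bigr).
\]
On each set $\{\|\vp\|_\infty\le r_*\}$ with $r_*<1$, the nonlinearity maps $W\times V$ into $H\times H$, is Lipschitz on bounded sets, and depends continuously on $(p,F)$. It grows at most linearly there, since $\|\nabla\vp\|_{L^4}^2\le C\|\vp\|_\infty\|\vp\|_W$. The contraction principle and Gronwall's lemma give (i).

The difference $U$ of two solutions with the same $p,F,u$ satisfies $\|U'+\mathbb AU\|_{H\times H}\le C\|U\|_{W\times V}$. For such a function, $U(\tau)=0$ implies $U\equiv0$, by the backward uniqueness theorem of \cite{BT} (see also \cite{ABCFY} for tumor models). The map in (ii) is therefore a continuous injection on a compact set. Finally, (iii) follows from Duhamel's formula for $\s$ and the bound $\|e^{-tA}v\|_\infty\le C(1+t^{-3/4})\|v\|$.
\end{proof}

From now on, all estimates and limits are uniform over the patients. The pairs $(p,F)$ do not change in time, and constants may depend on the compact set that they form. We put $\rho:=\vp+\s$ and $\rho_0:=\vp_0+\s_0$.

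A \emph{pulse} of duration $\tau\le1$ is a control of the form
\[
u=\partial_tS+AS,\qquad S(x,t)=\beta(t)\zeta(x),
\]
where $\zeta\in C^\infty(\bO)\cap W$, $\beta\in C_c^\infty(0,\tau)$, $0\le\beta\le2/\tau$ and $\int\beta=1$. A \emph{pause} is the case $\zeta=0$. With $\ts:=\s-S$ and $R:=pP(\vp)(\ts-A\vp-F'(\vp))$, we have
\begin{align}
\vp(t)&=E_t\vp_0-\int_0^tAE_{t-s}F'(\vp)\,ds+\int_0^tE_{t-s}\bigl(R+pP(\vp)S\bigr)\,ds,\label{du1}\\
\ts(t)&=e^{-tA}\s_0-\int_0^te^{-(t-s)A}\bigl(R+pP(\vp)S\bigr)\,ds.\label{du2}
\end{align}
The next estimates involve no derivatives of $\vp_0$ or $\zeta$.

\begin{lemma}\label{basic}
Let $r_*<1$, $m\in I$, $\|\s_0\|+\|\zeta\|_\infty\le M$ and $\alpha:=\|\vp_0-m\|+\|\zeta\|_\infty$. During a pulse, and as long as $|\vp|\le r_*$, the following hold with $C=C(r_*,M)$:
\begin{gather}
\|\ts(t)\|\le C,\quad\|A\vp(t)\|\le C(\alpha t^{-1/2}+t^{1/2}),\quad\|R(t)\|\le C(1+\alpha t^{-1/2}),\label{b1}\\
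\Bigl\|\vp(t)-E_t\vp_0-\int_0^tE_{t-s}\,pP(\vp)S\,ds\Bigr\|_\infty\le C(t^{1/2}+\alpha t^{1/8}),\label{b2}\\
\Bigl\|\ts(t)-e^{-tA}\s_0+\int_0^te^{-(t-s)A}pP(\vp)S\,ds\Bigr\|\le Ct^{1/2}.\label{b3}
\end{gather}
\end{lemma}

\begin{proof}
The spectral theorem gives $\|AE_tv\|\le Ct^{-1/2}\|v\|$ and $\|A^2E_tv\|\le Ct^{-3/4}\|\nabla v\|$. We also have $\|\nabla F'(\vp)\|\le C\|\nabla\vp\|\le C\|A\vp\|$ and $\|R\|\le C(1+\|\ts\|+\|A\vp\|)$. Since $Am=0$ and $t^{1/2}/\tau\le t^{-1/2}$, it follows that
\begin{align*}
\|A\vp(t)\|&\le C\alpha t^{-1/2}+C\int_0^t\frac{1+\|\ts\|}{(t-s)^{1/2}}\,ds+C\int_0^t\frac{\|A\vp\|}{(t-s)^{3/4}}\,ds,\\
\|\ts(t)\|&\le C+C\int_0^t(\|\ts\|+\|A\vp\|)\,ds.
\end{align*}
The singular Gronwall lemma \cite[Lemma 7.1.1]{He}, applied to the sum, yields $\|A\vp\|+\|\ts\|\le Ct^{-1/2}$. The second inequality then bounds $\|\ts\|$. Applying the same lemma to the first inequality completes \eqref{b1}. Inserting \eqref{b1} and \eqref{semi} in \eqref{du1}--\eqref{du2} gives \eqref{b2} and \eqref{b3}.
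\end{proof}

\begin{corollary}\label{pause}
Let $r_*<1$ and $M>0$. There are $t_0,C>0$ with the following property. If $t\le t_0$, $\|\s_0\|\le M$ and $\|E_s\vp_0\|_\infty\le r_*$ for $0\le s\le t$, then a pause of length $t$ is admissible, and
\begin{gather*}
\|\vp(t)-E_t\vp_0\|_\infty\le C(t^{1/2}+\|\vp_0\|t^{1/8}),\qquad\|\s(t)-e^{-tA}\s_0\|\le Ct^{1/2},\\
\|\rho(t)-e^{-tA}\rho_0\|\le C(\|\vp_0\|+t^{1/2}).
\end{gather*}
\end{corollary}

\begin{proof}
Use Lemma~\ref{basic} with $m=0$ and the level $(1+r_*)/2$. By \eqref{b2}, $|\vp|$ does not reach this level if $t_0$ is small. The third estimate follows from the first two.
\end{proof}

\section{Pointwise transformations of the tumor fraction}

All controls constructed below are admissible finite concatenations of pulses and pauses. In particular, they are smooth. Such a control is \emph{$\eps$-fast} if its duration $\tau$ is at most $\eps$ and $\|\rho(\tau)-\rho_0\|\le\eps$ for all patients. Under concatenation, the values of $\eps$ add up.

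Let $X:=C(\cK\times\bO)$, and let $X_I$ be the subset of functions with values in $I$. The central object is the set
\[
\cR:=\{\psi\in X_I:\ \text{for each $\eps>0$, some $\eps$-fast control gives }\|\vp(\tau)-\psi\|_\infty\le\eps\}.
\]
It contains $\vp_0$ and is closed in $X_I$. Our aim in this section and the next is to prove that $\cR=X_I$ for regular cohorts. The results of this section hold for every cohort, so they also apply to the cohort reached after any admissible control.

Let $h$ solve $h'=P(h)$, $h(0)=0$. By {\bf (H1)}, $h$ is a $C^2$ diffeomorphism from an interval $(-\infty,\theta_+)$ onto $I$, where $0<\theta_+\le\infty$. We put $\Gamma:=P'\circ h=(\log h')'$. Since $P(-1)=P'(-1)=0$,
\begin{equation}\label{asym}
\Gamma(s)\to0,\qquad h'(s)\to0,\qquad \frac{h'(s)}{1+h(s)}\to0\qquad\text{as }s\to-\infty .
\end{equation}

\begin{lemma}\label{trans}
Let $\theta\in X$ and $\zeta\in C(\bO)$ satisfy $\theta<\theta_+$ and $\theta+p\zeta<\theta_+$. If $h(\theta)\in\cR$, then $h(\theta+p\zeta)\in\cR$.
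\end{lemma}

\begin{proof}
By density we may take $\zeta\in C^\infty(\bO)\cap W$. After first steering close to $h(\theta)$, we see that it suffices to treat the case $h(\theta)=\vp_0$. Apply a pulse with profile $\zeta$ and let $\tau\to0$. The function $v(t):=h(\theta+p\zeta\int_0^t\beta)$ solves $v_t=pP(v)S$. It ranges in a compact subset of $C(\bO;I)$ that does not depend on $\tau$. Strong continuity of $E_t$ therefore gives
\[
v(t)=E_t\vp_0+\int_0^tE_{t-s}\,pP(v)S\,ds+o(1)\quad\text{in }C(\bO).
\]
Fix $r_*$ with $\sup|v|<r_*<1$. As long as $|\vp|\le r_*$, estimate \eqref{b2} yields
\[
\|\vp(t)-v(t)\|_\infty\le o(1)+C\int_0^t\beta\,\|\vp-v\|_\infty\,ds .
\]
Hence $\vp-v\to0$ uniformly, and the pulse is admissible for small $\tau$. Since $S(\tau)=0$, \eqref{b3} gives $\s(\tau)=\s_0-(v(\tau)-\vp_0)+o(1)$ in $H$. Thus $\rho(\tau)\to\rho_0$.
\end{proof}

Let $\Theta$ be the set of all $\theta\in X$ such that $h(\theta-pZ)\in\cR$ for some $Z\in\RR$ with $\theta-pZ<\theta_+$. By Lemma~\ref{trans}, this then holds for every such $Z$. Consequently $\Theta$ is closed in $X$ and invariant under the translations $\theta\mapsto\theta+p\zeta$, $\zeta\in C(\bO)$.

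The next lemma shows that a pause turns weak convergence into strong convergence.

\begin{lemma}\label{relax}
Let $\psi\in X_I$. Suppose that controls whose durations tend to zero lead to states $(\vp_j,\s_j)$, where $\s_j$ is bounded in $H$, and $\vp_j\to\psi$ and $\vp_j+\s_j\to\rho_0$ in $V'$. If
\[
\|\psi^z\|_\infty+C_0\|\vp_j^z-\psi^z\|_\infty\le r_*<1\quad\text{for all $z$ and all large $j$},
\]
then $\psi\in\cR$.
\end{lemma}

\begin{proof}
We have $\|E_s\vp_j\|_\infty\le r_*+\|E_s\psi-\psi\|_\infty$. By Corollary~\ref{pause}, we may therefore append a pause of small length $t$, independent of $j$. It produces the state $(E_t\vp_j,e^{-tA}\s_j)+O(t^{1/8})$ in $C(\bO)\times H$. For fixed $t$, we have $E_t\vp_j\to E_t\psi$ in $C(\bO)$ and $e^{-tA}\s_j\to e^{-tA}(\rho_0-\psi)$ in $H$. Choose first $t$ small and then $j$ large.
\end{proof}

Let $\TT:=\RR/2\pi\mathbb Z$, with variable $\omega$ and mean value $\langle\cdot\rangle$. For a continuous function $U(z,x,\omega)$ we write $U^{[j]}(z,x):=U(z,x,jx_1)$. Then $U^{[j]}\to\langle U\rangle$ in $V'$, uniformly in $z$. For small $c$, Taylor's formula gives
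\begin{equation}\label{drift}
D_c(p,s):=h^{-1}\bigl(\langle h(s+pc\sin\omega)\rangle\bigr)=s+\tfrac14c^2p^2\,\Gamma(s)+o(c^2),
\end{equation}
locally uniformly in $s<\theta_+$.

\begin{lemma}\label{dil}
{\rm (i)} For each compact interval in $(-\infty,\theta_+)$ there is $c_0>0$ with the following property. If $\theta\in\Theta$ takes values in this interval and $c\in C(\bO)$ satisfies $|c|\le c_0$, then $D_c(p,\theta)\in\Theta$.

{\rm (ii)} If $\theta\in\Theta$, $a\in C(\bO)$ and $a\ge1$, then $a\theta\in\Theta$.
\end{lemma}

\begin{proof}
The functions $h(\theta+pc\sin jx_1)$ belong to $\cR$. They converge in $V'$ to $h(D_c(p,\theta))$ and differ from this limit by $O(c_0)$. Thus (i) follows from Lemma~\ref{relax}. We prove (ii) in two steps.

\step{First step} For all $L,\delta>0$ there is a function
\begin{equation}\label{field}
f(p,s)=p\zeta_0+\sum_{k=1}^nw_k\,p^2\,\Gamma(s-p\zeta_k),\qquad w_k\ge0,\quad L-p\zeta_k<\theta_+\ \ (1\le k\le n),
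\end{equation}
such that $|f(p,s)-s|\le\delta$ on $J\times[-L,L]$.

Suppose first that $J=\{1\}$. For $L<Z_1<Z_2$, let $w\ge0$ be the tent function supported in $[L,Z_2]$ with peak $w(Z_1)=Z_1-L$. Put $f_0(s):=\int w(\zeta)\Gamma(s-\zeta)\,d\zeta$. For $|s|\le L$,
\[
f_0'(s)=\log h'(s-L)-\log h'(s-Z_1)-\frac{Z_1-L}{Z_2-Z_1}\int_{Z_1}^{Z_2}\Gamma(s-\zeta)\,d\zeta .
\]
By \eqref{asym}, the last term is at most $1$ in modulus if $Z_2$ is large compared with $Z_1$. Then $f_0'(s)=-\log h'(-Z_1)+O(1)$, and the leading term tends to $+\infty$ with $Z_1$. Hence $(f_0(s)-f_0(0))/|\log h'(-Z_1)|\to s$ uniformly. Replacing the integral by a Riemann sum gives \eqref{field}.

In the second case of {\bf (H2)}, $\theta_+=\infty$ and $\Gamma$ is odd. As $s\to-\infty$, with $d:=1+h(s)$, we have
\[
P(h)\sim cd^\gamma,\qquad P''(h)\sim c\gamma(\gamma-1)d^{\gamma-2},\qquad |s|\sim\frac{d^{1-\gamma}}{c(\gamma-1)} .
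\]
Since $\Gamma'=P''(h)P(h)$ is even, $s^2\Gamma'(s)\to\gamma/(\gamma-1)$ as $|s|\to\infty$. Therefore
\[
Z^2p^2\bigl(\Gamma(s+pZ)+\Gamma(s-pZ)\bigr)=Z^2p^2\int_{-s}^s\Gamma'(pZ+s')\,ds'\to\frac{2\gamma}{\gamma-1}\,s
\]
as $Z\to\infty$, uniformly on $J\times[-L,L]$. This again gives \eqref{field}.

\step{Second step} Put $b:=\log a\ge0$ and $L:=\max a\cdot\max|\theta|+2$, and let $N$ be large. Take $\vartheta\in\Theta$ with $|\vartheta|\le L-1$. For $k=1,\dots,n$ in turn, translate by $-p\zeta_k$, apply (i) with $c=2(w_kb/N)^{1/2}$, and translate back. Then add $p\zeta_0b/N$. By \eqref{drift}, the resulting element of $\Theta$ is
\[
\vartheta+N^{-1}b\,f(p,\vartheta)+o(N^{-1}),
\]
uniformly in $\vartheta$. Start from $\theta$ and repeat this $N$ times. The $i$-th iterate differs from $(1+b/N)^i\theta$ by at most $C\delta+o(1)$, where $C$ depends only on $a$. In particular, the iterates stay in $[-L+1,L-1]$ for small $\delta$ and large $N$. Since $\Theta$ is closed, $a\theta\in\Theta$.
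\end{proof}

We now stop the biharmonic flow before it has removed the oscillations.

\begin{lemma}\label{two}
Let $s_0>0$ and $\mathsf E:=\exp(-s_0\partial_\omega^4)$. Let $a\in C(\bO\times\TT)$ with $a\ge1$, and let $\vartheta\in C(\cK\times\bO\times\TT)$ satisfy $\vartheta^{[j]}\in\Theta$ for all $j$. Then $\langle a\,\mathsf E\vartheta\rangle\in\Theta$.
\end{lemma}

\begin{proof}
Put $t_j:=s_0j^{-4}$. We first claim that, for continuous $U$,
\begin{equation}\label{cell}
\|E_{t_j}U^{[j]}-(\mathsf EU)^{[j]}\|\to0 .
\end{equation}
Both terms are bounded by $C\|U\|_{L^2(\Omega;C(\TT))}$. By density and the compactness of $\cK$, it suffices to take $U=f(x)e^{in\omega}$ with $f\in C_c^\infty(\Omega)$. Then $\|(t_jA^2-s_0n^4)U^{[j]}\|=O(1/j)$, and the spectral theorem gives \eqref{cell}.

For large $Z$, put
\[
m:=h(-pZ),\qquad\eta:=h'(-pZ),\qquad h_Z(s):=\frac{h(s-pZ)-m}{\eta}.
\]
We have $h_Z'(s)=\exp\int_0^s\Gamma(s'-pZ)\,ds'$. By \eqref{asym}, as $Z\to\infty$, both $h_Z$ and $h_Z^{-1}$ tend to the identity locally uniformly, and $\eta/(1+m)\to0$. These limits are uniform in $p$. Define
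\[
U_1:=h_Z(\vartheta),\qquad U_2:=\mathsf EU_1,\qquad U_3:=h_Z\bigl(a\,h_Z^{-1}(U_2)\bigr).
\]
Fix a large $Z$ and let $j\to\infty$. The constants $C_1,C_2$ below do not depend on $Z$.

By assumption, $m+\eta U_1^{[j]}\in\cR$. Reach this function within $1/j$ by a $(1/j)$-fast control, and pause for the time $t_j$. Since $E_sm=m$ and $\eta/(1+m)$ is small, Corollary~\ref{pause} applies. Together with \eqref{cell}, it shows that the new tumor fraction is $m+\eta\psi_j$, where $\|\psi_j\|_\infty\le C_1$ for large $j$ and $\|\psi_j-U_2^{[j]}\|\to0$. During the pause, $\rho$ changes by $(E_{t_j}-1)\vp+(e^{-t_jA}-1)\s+o(1)$. This change is bounded in $H$ and tends to zero in $V'$.

For the new cohort, $h_Z^{-1}(\psi_j)$ belongs to $\Theta$. By Lemma~\ref{dil}(ii), a further $(1/j)$-fast control leads within $1/j$ of $m+\eta h_Z(a^{[j]}h_Z^{-1}(\psi_j))$. The resulting tumor fraction lies within $C_2\eta$ of $m$ and equals $m+\eta U_3^{[j]}+o(1)$ in $H$. As $\eta/(1+m)$ is small, Lemma~\ref{relax} gives $m+\eta\langle U_3\rangle\in\cR$. In other words, $h_Z^{-1}(\langle U_3\rangle)\in\Theta$. Let $Z\to\infty$.
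\end{proof}

\begin{theorem}\label{point}
If $\theta\in\Theta$ and $g\in C(\bO\times J\times\RR)$, then $g(\cdot,p,\theta)\in\Theta$. Moreover, $\cR=\Theta\cap X_I$.
\end{theorem}

\begin{proof}
\step{First step} We show that $\lambda\theta\in\Theta$ for every $\lambda\in C(\bO)$. The function $\sin^4\omega$ vanishes at $0$, where its fourth derivative is positive. Hence $(\mathsf E\sin^4)(0)<0$ for small $s_0$. For $a_1:=1+B\sin^4\omega$ with $B$ large, the function $a_2:=\mathsf Ea_1$ takes both signs. Using positive and negative parts, put
\[
a:=1+(\lambda-\langle a_2\rangle)^+\frac{a_2^+}{\langle(a_2^+)^2\rangle}+(\lambda-\langle a_2\rangle)^-\frac{a_2^-}{\langle(a_2^-)^2\rangle}.
\]
Then $a\ge1$ and $\langle aa_2\rangle=\lambda$. By Lemma~\ref{dil}(ii), we may apply Lemma~\ref{two} to $\vartheta=a_1\theta$, and the claim follows.

\step{Second step} Let $|\theta|\le L$, and consider the open convex cone
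\[
\mathcal C:=\{(\lambda,\zeta)\in\RR^2:\ |\lambda|L+\zeta\min J<0\}.
\]
Take $(\lambda_k,\zeta_k)\in\mathcal C$, $w_k\in C(\bO)$ and small $c_k\ge0$, for $k=1,\dots,n$. Divide $\TT$ into $n$ equal arcs. Let $(\lambda,\zeta,c,w)$ equal $(\lambda_k,\zeta_k,c_k,nw_k)$ on the $k$-th arc, except on short transition arcs, where we interpolate linearly. The function $\vartheta:=w\,D_c(p,\lambda\theta+p\zeta)$ satisfies $\vartheta^{[j]}\in\Theta$, by the first step, translation invariance and Lemma~\ref{dil}(i). Lemma~\ref{two} with $a=1$ gives $\langle\vartheta\rangle\in\Theta$. Shrinking the transition arcs, we obtain
\[
\sum_kw_k\,D_{c_k}(p,\lambda_k\theta+p\zeta_k)\in\Theta .
\]
Since $4c^{-2}(D_c-D_0)\to p^2\Gamma$ as $c\to0$, all sums $\sum_kw_k\,p^2\,\Gamma(\lambda_k\theta+p\zeta_k)$ belong to $\Theta$.

\step{Conclusion of the proof} For the first assertion, it remains to show that the functions $\Gamma(\lambda s+\zeta p)$, $(\lambda,\zeta)\in\mathcal C$, span a dense subspace of $C(J\times[-L,L])$. Let a finite signed measure $\nu$ annihilate them. Fix $(\lambda,\zeta)\in\mathcal C$ and put $l:=-\lambda s-\zeta p>0$. Then $\int\Gamma(-rl)\,d\nu=0$ for all $r>0$, and by continuity for $r=0$. On $(-\infty,0]$ the function $\Gamma$ is bounded, Lipschitz and not constant. Hence the Mellin transform
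\[
\mathcal M(\xi):=\int_0^\infty\bigl(\Gamma(-r)-\Gamma(0)\bigr)r^{-\xi-1}\,dr
\]
is holomorphic for $0<{\rm Re}\,\xi<1$ and does not vanish identically. Fubini's theorem gives $\mathcal M(\xi)\int l^\xi\,d\nu=0$ in this strip. The entire function $\xi\mapsto\int l^\xi\,d\nu$ is therefore zero. In particular, $\int(\lambda s+\zeta p)^k\,d\nu=0$ for all integers $k\ge0$ and all $(\lambda,\zeta)$ in the open set $\mathcal C$. So all moments of $\nu$ vanish, and $\nu=0$.

Finally, a function $\psi\in X_I$ lies in $\cR$ if and only if $h^{-1}(\psi)\in\Theta$. By the first assertion, this is equivalent to $\psi\in\Theta$.
\end{proof}

\section{Nonlocal transformations of the tumor fraction}

By Theorem~\ref{point}, the current tumor fraction $\vp$ can at any moment be replaced by $g(\cdot,p,\vp)$, for any continuous $g$ with values in $I$. We say that we \emph{apply} $g$. The duration, the error and the change of $\rho$ can be made arbitrarily small once $g$ and the current cohort are fixed. We absorb them in the other error terms without comment.

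We begin by transferring information about the nutrient and the potential to $\vp$.

\begin{lemma}\label{read}
Let $\cK$ be regular. If $\theta\in\Theta$, $c\in C(\bO)$ and $m\in I$, then $\theta+c\,(\rho_0-F'(m))\in\Theta$.
\end{lemma}

\begin{proof}
It suffices to treat $c=1$. Indeed, if $c$ has no zero, we use this case for $\theta/c$ and multiply by $c$. A general $c$ is a sum of two functions without zeros.

For small $\eta>0$, reach $m+\eta pP(m)\theta$ within $\eta^2$ by an $\eta^2$-fast control. The nutrient is then $\rho_0-m+O(\eta)$ in $H$. Pause for the time $\eta$, counting time from the start of the pause. Lemma~\ref{basic} holds with $\alpha=O(\eta)$, so that $\|A\vp(s)\|\le C\eta s^{-1/2}$ and $\|R(s)\|\le C(1+\eta s^{-1/2})$. In \eqref{du1} we may replace $F'(\vp)$ by $F'(\vp)-F'(m)$. This gives
\[
\sup|\vp-m|\le C\eta+C\eta^{1/2}\sup|\vp-m|+C\eta^{5/8}.
\]
Thus $\vp-m=O(\eta^{5/8})$, and the first integral in \eqref{du1} is $O(\eta^{9/8})$. With \eqref{b3} we also obtain
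\[
\bigl\|R(s)-pP(m)\,e^{-sA}(\rho_0-m-F'(m))\bigr\|\le C\eta s^{-1/2},\qquad0<s\le\eta .
\]
By \eqref{semi}, this error contributes $O(\eta^{9/8})$ to \eqref{du1}. Since $\theta$ and $\rho_0$ range in compact subsets of $C(\bO)$,
\[
\vp(\eta)=m+\eta pP(m)\bigl(\theta+\rho_0-m-F'(m)+o(1)\bigr)\quad\text{in }C(\bO).
\]
Moreover, $\rho(\eta)\to\rho_0$ in $H$. Now apply $s\mapsto\tanh\bigl(m+(s-m)/(\eta pP(m))\bigr)$ and let $\eta\to0$. We find $\tanh(\theta+\rho_0-F'(m))\in\cR$, and Theorem~\ref{point} finishes the proof.
\end{proof}

The next lemma extends an approximately constant value from a ball to the ball of twice the radius. Earlier errors are not amplified, so the step can be repeated many times. Fix $\chi\in C_c(B(0,1))$ with $0\le\chi\le1/(4C_0)$ and $\int\chi>0$. Let $\Pi$ be the projection of $\RR$ onto $[-\frac12,\frac12]$.

\begin{lemma}\label{onestep}
For each $M$ there are $r_0,C>0$ with the following property. Let $\|\rho_0\|\le M$ and $r\le r_0$. Let $y_1,\dots,y_n$ have mutual distances at least $d\ge6r$, with $B(y_i,3r)\subset\Omega$. Then there is a control of duration $\tau\le Cr^4$ such that, for every patient, every $i$ and every $v\in[-\frac12,\frac12]$,
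\begin{gather*}
\sup_{B(y_i,2r)}|\vp(\tau)-v|\le\sup_{B(y_i,r)}|\vp_0-v|+C\bigl((r/d)^4+n^{1/2}r^2\bigr),\\
\|\rho(\tau)-e^{-tA}\rho_0\|\le Cn^{1/2}r^{3/2},\qquad\text{where }t:=(\Lambda r)^4 .
\end{gather*}
\end{lemma}

\begin{proof}
Put $\chi_i:=\chi((\cdot-y_i)/r)$. Apply multiplication by $\sum_i\chi_i$ and pause for the time $t$. At the start of the pause, $|\vp|\le1/(2C_0)$ and $\|\vp\|\le Cn^{1/2}r^{3/2}$. Corollary~\ref{pause} gives the estimate for $\rho$, and it shows that after the pause
\[
\vp=\sum_iE_t(\chi_i\vp_0)+O(n^{1/2}r^2).
\]
Let $x\in\overline B(y_i,2r)$. By \eqref{low}, $E_t\chi_i(x)\ge c$, and $E_t(\chi_i\vp_0)(x)/E_t\chi_i(x)$ is an average of $\vp_0$ over $B(y_i,r)$ with nonnegative weights. By \eqref{ker}, the other balls contribute at most
\[
C\sum_{k\ne i}r^4|y_k-y_i|^{-4}\le C(r/d)^4 .
\]
To finish, apply $s\mapsto\Pi(w(x)s)$, where $w\in C(\bO)$ equals $1/E_t\chi_i$ on $\overline B(y_i,2r)$.
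\end{proof}

A list $(f_1,\dots,f_n)$ of functions in $C(\cK)$ \emph{can be stored} at the distinct points $y_1,\dots,y_n\in\Omega$ if, for every $\eps>0$, some $\eps$-fast control gives
\[
|\vp^z(y_i,\tau)-\tfrac12\tanh f_i(z)|\le\eps\quad\text{for all $i$ and $z$}.
\]
By Theorem~\ref{point}, the values of any $\theta\in\Theta$ at distinct points can be stored at those points.

\begin{lemma}\label{move}
Suppose that $(f_1,\dots,f_n)$ can be stored at some points. Then every finite list of functions of the form $g\circ f_k$ with $g\in C(\RR)$, repetitions allowed, can be stored at any distinct points of $\Omega$.
\end{lemma}

\begin{proof}
The functions $g$ can be applied at the end, so we may take them to be the identity. Store the given list with accuracy $\eps$. The resulting $\vp$ is uniformly continuous on $\cK\times\bO$, so the error is at most $2\eps$ in a neighborhood of each storage point. In these neighborhoods choose distinct starting points, one for each entry of the new list.

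The set of tuples of distinct points of $\Omega\subset\RR^3$ is open and connected. Join the starting tuple to the desired one by a polygonal path in this set. Along the path, the points keep a fixed positive distance from one another and from $\partial\Omega$. For small $r$, divide the path into $O(1/r)$ pieces, on each of which every point moves by at most $r$. Since $B(y',r)\subset B(y,2r)$ whenever $|y-y'|\le r$, we can use Lemma~\ref{onestep} once for each piece.

The total duration is $O(r^3)$, and the additional error in the stored values is $O(r)$. As $e^{-tA}$ is a contraction in $H$, the function $\rho$ differs by $O(r^{1/2})$ from its heat evolution over a time $O(r^3)$. By induction over the pieces, this also provides the bound $M$ needed in Lemma~\ref{onestep}. Let $r\to0$ and then $\eps\to0$.
\end{proof}

We may therefore speak of \emph{storable} lists without naming the points. Uniform limits of storable lists are storable.

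\begin{lemma}\label{paint}
If $(f_1,\dots,f_n)$ is storable and $w_k\in C(\bO)$, then $\psi(z,x):=\sum_kw_k(x)f_k(z)$ belongs to $\Theta$. In particular, every finite list of linear combinations of the $f_k$ is storable.
\end{lemma}

\begin{proof}
By Theorem~\ref{point} we may assume $n|w_kf_k|\le1/4$. We use three small parameters, chosen in the order $\kappa$, $t$, $\ell$. The constants do not depend on them, and $o(1)$ refers to $\ell\to0$.

Consider the $O(\ell^{-3})$ points $y=\ell(i_1,i_2,i_3)\in\ell\mathbb Z^3$ with $B(y,\ell)\subset\Omega$. Put $v_y:=nw_k(y)f_k$, where $k\equiv i_1$ modulo $n$. By Lemma~\ref{move} and uniform continuity, there are an $\ell$-fast control and an integer $N$ such that $|\vp-v_y|\le2\ell$ on $B(y,2^{-N}\kappa\ell)$ for all $y$. Use Lemma~\ref{onestep} with $d=\ell$ and $r=2^{-N}\kappa\ell,\dots,\kappa\ell/2$ in turn. Summing geometric series, we obtain
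\[
|\vp-v_y|\le C(\kappa^4+\ell^{1/2})\ \text{ on }B(y,\kappa\ell),\qquad\|\rho-\rho_0\|\le C\kappa^{3/2}+o(1).
\]
The second estimate holds at each stage. For small $\kappa$ and $\ell$ it justifies, by induction, the choice $M=\max\|\rho_0\|+1$.

Apply multiplication by $\chi_\ell:=\sum_y\chi((\cdot-y)/(\kappa\ell))$ and pause for the time $t$. Put $\kappa_1:=\kappa^3\int\chi$. The kernel $K_t$ is continuous, and each residue class of $i_1$ has density $1/n$. Convergence of Riemann sums therefore gives, uniformly in $x$,
\[
E_t\Bigl(\sum_yv_y\,\chi\bigl(\tfrac{\cdot-y}{\kappa\ell}\bigr)\Bigr)=\kappa_1E_t\psi+o(1),\qquad\int_\Omega|K_t(x,\cdot)|\,\chi_\ell\le C_0\kappa_1+o(1).
\]
Since $\|\chi_\ell\|\le C\kappa^{3/2}$, Corollary~\ref{pause} shows that after the pause
\begin{gather*}
\|\vp/\kappa_1-E_t\psi\|_\infty\le C\kappa^4+C\kappa^{-3}t^{1/8}+o(1),\\
\|\rho-e^{-tA}\rho_0\|\le C(\kappa^{3/2}+t^{1/2})+o(1).
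\end{gather*}
Apply $s\mapsto\Pi(s/\kappa_1)$. With the stated order of the parameters, all errors and the total duration are arbitrarily small. Hence $\psi\in\cR\subset\Theta$. The last assertion follows by prescribing the values of the $w_k$ at finitely many points.
\end{proof}

\begin{theorem}\label{instant}
If $\cK$ is a regular cohort, then $\cR=X_I$.
\end{theorem}

\begin{proof}
Call the following continuous functions of $z$ \emph{samples}:
\[
p,\qquad\vp_0(y),\qquad\rho_0(y)-F'(m)\qquad(y\in\Omega,\ m\in I).
\]
Since $F(0)=F'(0)=0$, the samples separate the points of $\cK$. By Theorem~\ref{point} and Lemma~\ref{read}, $\Theta$ contains every function
\[
c\,p+c'\vp_0+\sum_kc_k\bigl(\rho_0-F'(m_k)\bigr),\qquad c,c',c_k\in C(\bO).
\]
Choosing the coefficients to be $0$ or $1$ at given points, we see that every finite list of samples taken at distinct points is storable. By passing to uniform limits, every finite list of samples is storable.

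By Lemmas~\ref{paint} and \ref{move}, every list $(e^{f_1},\dots,e^{f_n})$ in which the $f_k$ are linear combinations of samples is storable. A second use of Lemma~\ref{paint} shows that $\Theta$ contains all sums $\sum_kw_k(x)e^{f_k(z)}$. These sums form an algebra that contains the constants and separates the points of $\cK\times\bO$. The Stone--Weierstrass theorem gives $\Theta=X$, and so $\cR=X_I$.
\end{proof}

\section{The ensemble control problem}

\paragraph{Solvability.} We can now prove the main result.

\begin{theorem}\label{main}
Assume {\bf (H1)}--{\bf (H3)}, and let $T>0$, $\eps>0$ and $1\le q<\infty$. Let $z\mapsto\vp_Q^z\in L^2(Q)$ and $z\mapsto\vp_\Omega^z\in C(\bO)$ be continuous on $\cK$, with $|\vp_Q^z|\le1$ and $|\vp_\Omega^z|\le1$. Then there is $u\in C^\infty(\overline Q)$ such that every patient has a solution on $[0,T]$,
\[
\max_{z\in\cK}\ \max_{\overline Q}|\vp^z|<1,
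\]
and \eqref{goal} holds. If $\vp_Q$ is continuous on $\cK\times\overline Q$, one can also achieve
\[
\max_{z\in\cK}\|\vp^z(t)-\vp_Q^z(t)\|_\infty\le\eps
\]
for all $t$ outside a set of measure at most $\eps$.
\end{theorem}

\begin{proof}
Reflect $\vp_Q$ at $t=0$ and $t=T$, mollify it in time, and apply $e^{-sA}$ with small $s$. Multiply both targets by a number $r_*<1$ close to $1$. These operations change the targets arbitrarily little in the norms concerned. We may thus assume that both are bounded by $r_*$ and that $\psi:=\vp_Q$ belongs to $C(\cK;C^1([0,T];D(A^2)))$.

\step{Construction} Let $N$ be large and $t_k:=kT/N$. Pause on $[0,t_1]$. At each time $t_k$, $1\le k\le N-1$, the current cohort is regular and homeomorphic to $\cK$, by Proposition~\ref{wp}. The targets are therefore continuous functions on the current cohort. By Theorem~\ref{instant}, a $TN^{-2}$-fast control leads within $TN^{-2}$ of $\psi(t_k)$ if $k\le N-2$, and of $\vp_\Omega$ if $k=N-1$. After it, pause until $t_{k+1}$.

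Suppose that $\|\s\|\le M$ at the start of such a pause. For $N\ge N_0(M)$, Corollary~\ref{pause} shows that the pause is admissible and that $|\vp|\le(1+r_*)/2$ during it. It also shows that $\vp$ stays uniformly within $o(1)$ of $\psi(t)$, or of $\vp_\Omega$ in the last pause, as $N\to\infty$. It remains to find $M$ independent of $N$.

\step{Estimate of the nutrient} Consider a pause with $1\le k\le N-2$ in which $|\vp|\le(1+r_*)/2$. The difference $\xi:=\vp-\psi$ solves
\[
\xi_t+A^2\xi=-A\bigl(F'(\vp)-F'(\psi)\bigr)+R-\bigl(\psi_t+A^2\psi+AF'(\psi)\bigr),
\]
where $\|R\|\le C(1+\|\s\|+\|A\xi\|)$. Test this equation by $\xi$ and \eqref{ss2} by $\s$. Since $|\xi|\le2$, Young's inequality gives
\[
\frac d{dt}\|\xi\|^2+\|A\xi\|^2\le C\|\xi\|(1+\|\s\|),\qquad\frac d{dt}\|\s\|^2\le\|A\xi\|^2+C(1+\|\s\|^2),
\]
with $C$ independent of $M$ and $N$. Hence $Y:=(1+\|\xi\|^2+\|\s\|^2)^{1/2}$ satisfies $Y'\le CY$ and $\frac d{dt}\|\xi\|\le CY$.

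Let $Y_k$ be the value of $Y$ at the start of the pause. At that moment $\|\xi\|\le CN^{-2}$, so $\|\xi\|\le CY_k/N$ at the end of the pause. The next fast control nearly conserves $\rho$, and therefore changes $\s$ by at most $CY_k/N$ in $H$ if $k\le N-3$. Thus $Y_{k+1}\le(1+C/N)Y_k$. The first and the last fast control change $\s$ by at most $C$. By induction on $k$, all pauses are admissible for large $N$, with a bound $M$ independent of $N$.

\step{Conclusion of the proof} As $N\to\infty$, we have $\vp(T)\to\vp_\Omega$ uniformly. Moreover, $\|\vp(t)-\psi(t)\|_\infty=o(1)$ outside $[0,t_1]$, $[t_{N-1},T]$ and the intervals occupied by fast controls. These have total length at most $3T/N$, and $|\vp-\psi|\le2$ on them. Uniform separation from $\pm1$ follows from Proposition~\ref{wp} and the compactness of $\cK$.
\end{proof}

\begin{corollary}
Assume {\bf (H1)}--{\bf (H3)}.

{\rm (i)} For targets as in Theorem~\ref{main} and fixed $\beta_Q,\beta_\Omega\ge0$, the worst-case value of \eqref{cost} satisfies
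\[
\lim_{\beta_u\searrow0}\ \inf_{u\ {\rm admissible}}\ \max_{z\in\cK}\mathcal J^z(u)=0 .
\]

{\rm (ii)} Let $z\mapsto u^z\in L^2(Q)$ be continuous, where each individual therapy $u^z$ is admissible for the patient $z$. Then a single control reproduces the tumor evolutions under all these therapies, in the sense of \eqref{goal}, for any $\eps>0$ and $q<\infty$.
\end{corollary}

\begin{proof}
For (i), fix the control given by Theorem~\ref{main} with $q=2$, and let first $\beta_u\to0$ and then $\eps\to0$. For (ii), take the individually treated states as targets. They depend continuously on $z$ by Proposition~\ref{wp}.
\end{proof}

\paragraph{Limits of the result.} Some assumption on $P$ is necessary, and the exceptional times cannot be removed in general. The second fact comes from a quadratic term of fixed sign, a mechanism known from local controllability \cite{BM}.

\begin{theorem}\label{limits}
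Let $J=\{1\}$ and fix $F\in C^4(I)$.

{\rm (i)} Replace {\bf (H1)} by $P\equiv P_*$ for a constant $P_*>0$, and let $F''$ be bounded below. Then two solutions with the same $\s_0$ and the same $u$ satisfy
\[
\|\vp_1(T)-\vp_2(T)\|_{V'}\le C\|\vp_1(0)-\vp_2(0)\|_{V'},
\]
with $C$ independent of $u$ and of the initial data. In particular, the conclusion of Theorem~\ref{main} fails.

{\rm (ii)} Assume {\bf (H1)} and $P(1)=0$. Then there are two patients, targets $\vp_Q^i\in C(\overline Q;I)$ that agree with the initial data at $t=0$, and $\eps>0$, such that no admissible control gives $\|\vp_i-\vp_Q^i\|_{L^\infty(Q)}\le\eps$ for both $i=1,2$.
\end{theorem}

\begin{proof}
(i) Let $\vp,\mu,\s$ denote the differences, and put $B:=A+P_*$ and $w:=\s+P_*B^{-1}\vp$. Then
\[
\vp_t+B\mu=P_*\s,\qquad w_t+Bw=P_*\vp+P_*^2B^{-1}\s .
\]
Test these equations by $B^{-1}\vp$ and $w$, respectively. We have
\[
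\int_\Omega\mu\vp\ge\|\nabla\vp\|^2-C\|\vp\|^2\ge-C\|B^{-1/2}\vp\|^2 .
\]
Moreover, $|\int_\Omega\vp w|\le\|B^{-1/2}\vp\|\,\|B^{1/2}w\|$ and $\|\s\|\le\|w\|+C\|B^{-1/2}\vp\|$. Gronwall's lemma for $\|B^{-1/2}\vp\|^2+\|w\|^2$ gives the estimate. Two sufficiently close patients therefore cannot be steered near $-1$ and $1$, respectively.

(ii) Choose $s_1,s_2\in I$ with $P'(s_1)>0>P'(s_2)$, and take the initial data $(s_i,0)$. With $g:=1/P$, equation \eqref{ss1} gives
\[
\frac d{dt}\int_\Omega h^{-1}(\vp_i)=\int_\Omega\mu_i\,\Delta g(\vp_i)+\int_\Omega\bigl(\s_i-F'(\vp_i)\bigr).
\]
Suppose that $|\vp_i-s_i|\le\delta$, with $\delta$ small. Integration by parts and elliptic regularity yield $\|\nabla\vp_i\|_{L^4}^2\le C\delta\|\Delta\vp_i\|$. Since $g'$ is Lipschitz near $s_i$, it follows that
\[
\|\Delta g(\vp_i)-g'(s_i)\Delta\vp_i\|\le C\delta\|\Delta\vp_i\| .
\]
Recall that $\mu_i=-\Delta\vp_i+F'(\vp_i)$ and $g'(s_1)<0<g'(s_2)$. For a fixed small $\delta$, Young's inequality gives
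\[
\int_\Omega\mu_1\Delta g(\vp_1)\ge-C,\qquad\int_\Omega\mu_2\Delta g(\vp_2)\le C .
\]
The quantity $\int_\Omega(\rho_1-\rho_2)$ is constant in time, so $\int_\Omega(\s_1-\s_2)$ is bounded. Hence
\[
\frac d{dt}\int_\Omega\bigl(h^{-1}(\vp_1)-h^{-1}(\vp_2)\bigr)\ge-C,
\]
with $C$ independent of $u$. Now take $\vp_Q^1:=s_1-\frac\delta2\min\{t/t_*,1\}$ and $\vp_Q^2:=s_2$. Uniform tracking within $\eps\le\delta/2$ would decrease the last integral by at least $c\delta-C\eps$ during $[0,t_*]$. This is impossible if $t_*$ and $\eps$ are small.
\end{proof}

\begin{remark}
The nutrients cannot be prescribed freely together with the tumor fractions, since $\int_\Omega(\rho_1-\rho_2)$ is conserved for any two patients. The proof of Theorem~\ref{main} gives no bound on the size of $u$. It does not cover initial data that touch $\pm1$, or controls supported in a subdomain.
\end{remark}

\end{document}
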